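\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ecc}{\operatorname{ecc}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\name}{\mbox{($p$-MMR-EMCLP)}}

\begin{document}

\title{Multi-Facility Minmax Regret Covering with Edge Demands Is NP-Hard to Approximate below Factor Two on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the location of $p$ facilities on a network so as to minimise the maximal regret in covered demand, where $p$ is part of the input and the demand along each edge is only known to lie between two constants. An optimal solution for the midpoint demands has at most twice the optimal regret. We prove that, for every fixed $\varepsilon>0$, achieving the factor $2-\varepsilon$ is NP-hard on trees with polynomially bounded integer data, on which the midpoint solution is computable in polynomial time. The same threshold holds on trees for covering with node demands and for the minmax regret $p$-median problem with interval weights. Furthermore, for unknown constant or linear edge demands the factor two is optimal even on a path, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$. The proofs rest on a gap theorem for tree automata: it is NP-hard to distinguish an automaton that accepts all words of a given length from one that rejects a Hamming ball of relative radius $1-\varepsilon$.
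\end{abstract}

\section{Introduction}

The Maximal Covering Location Problem of Church and ReVelle \cite{CR} asks for $p$ facility locations that bring as much demand as possible within a given radius. Berman, Kalcsics and Krass \cite{BKK} studied it for demand spread along the edges of a network. Baldomero-Naranjo, Kalcsics and Rodr\'iguez-Ch\'ia \cite{BKR} let this demand be unknown within given bounds and minimised the maximal regret. They gave polynomial algorithms for one facility, with constant or linear demand realisations, and left the case of several facilities for future research. That case is the subject of this paper.

On general networks the deterministic problem is already NP-hard. Since an instance without uncertainty has optimal regret zero, no approximation factor is attainable there unless $\mathrm P=\mathrm{NP}$. The question is therefore what can be achieved on trees and paths, where deterministic covering and median problems yield to dynamic programming \cite{MZH,Tamir}.

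We first review the related literature. Minmax regret covering with node demands is considered by Berman and Wang \cite{BW} and by Coco, Santos and Noronha \cite{CSN}. Averbakh and Berman reduced the minmax regret $p$-centre problem with interval weights to deterministic $p$-centre problems \cite{AB97}. They also solved the minmax regret 1-median problem in polynomial time \cite{AB00}, and on trees $O(n\log n)$ time suffices \cite{BGK}. On the negative side, the minmax regret independent set problem is NP-hard on trees \cite{KM}, and the minmax regret versions of many NP-hard problems are $\Sigma_2^p$-complete \cite{GW}.

The standard approximation result for interval data is due to Kasperski and Zieli\'nski \cite{KZ06} and was extended by Conde \cite{Conde}: an optimal solution for the midpoint scenario is a 2-approximation. For problems with a polynomially solvable deterministic version, the lower bounds that we know from the literature are well below two. Recently, Kasperski and Zieli\'nski \cite{KZ26} obtained about $1.0026$ for spanning trees and, under the Unique Games Conjecture, about $1.029$ for linear programming and $4/3$ for assignment. We are not aware of any earlier approximation lower bound for minmax regret covering or median problems on trees with interval demands.

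Our goal is to determine the best possible factor. For constant demand bounds, $p$ part of the input and every fixed $\varepsilon>0$, we prove the following.
\begin{enumerate}
\item[i)] On trees, finding a $(2-\varepsilon)$-approximation is NP-hard, even with polynomially bounded integer data. This holds for constant, linear and arbitrary continuous realisations, for node demands, and for the $p$-median objective (Theorems~\ref{th:tree} and~\ref{th:median}).
\item[ii)] On paths, with constant or linear realisations, a polynomial $(2-\varepsilon)$-approximation algorithm would imply $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$ (Theorem~\ref{th:path}).
\item[iii)] The factor two is attained in polynomial time in all these settings. For edge demands on trees we assume here that the lengths and the radius are polynomially bounded integers, or that facilities are restricted to nodes (Proposition~\ref{prop:mid}).
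\end{enumerate}
Thus, under the stated assumptions, no polynomial algorithm has a better constant guarantee than the planner who ignores the uncertainty and uses the midpoint demands, even along a single road.

The main step is a gap theorem for tree automata (Theorem~\ref{th:gap}). It uses neither the PCP theorem nor the Unique Games Conjecture, but it combines several known tools. Claims about a multivariate polynomial are passed along a tree as in the sum-check protocol \cite{LFKN}, and polynomials are told apart by their values at random points, as in \cite{STV}. Candidate lists are kept short by the counters of Misra and Gries \cite{MG}, which can be merged without accumulating error \cite{ACH}. Sums are estimated by merging and resampling \cite{CM}. The closest construction that we know is the small-space recursive decoding of tensor codes by Gupta, Guruswami and Singhal \cite{GGS}. They decode a word close to a codeword in polylogarithmic space, whereas we must certify a list of candidates for every word with labels of $O(\log n)$ bits.

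The rest of the paper has five sections. Section~\ref{sec:def} states the problem and proves the upper bound. Section~\ref{sec:gap} proves the gap theorem. Sections~\ref{sec:tree} and~\ref{sec:path} treat trees and paths, and Section~\ref{sec:concl} lists what remains open. An appendix states the published results used in the proofs.

\section{Definitions and Problem Description}\label{sec:def}

Let $G=(V,E)$ be a connected network with edge lengths $\ell_e>0$ and shortest path distance $d$. We write $(e,t)$ for the point at relative position $t\in[0,1]$ on the edge $e$. We are given a radius $R>0$, a number $p$ (in unary), and constants $0\le lb_e\le ub_e$ for $e\in E$. All data, and all locations returned by algorithms, are rational.

A \emph{realisation} $w$ consists of functions $w_e:[0,1]\to[lb_e,ub_e]$. We consider three models, in which these functions are constant, linear (that is, of the form $a+bt$), or arbitrary continuous functions. A \emph{placement} is a list $X=(x_1,\dots,x_p)$ of points of $G$, in which order is irrelevant and repetitions are allowed. Let $C(X)$ be the set of points within distance $R$ of $X$. Following \cite{BKR}, the covered demand is
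\[
g(X,w)=\sum_{e\in E}\int_{\{t:\,(e,t)\in C(X)\}}w_e(t)\,dt .
\]
A constant $w_e$ is thus the total demand of $e$, and $w_e/\ell_e$ is its \emph{density}. We define
\[
r(X,Y)=\sup_w\,\bigl(g(Y,w)-g(X,w)\bigr),\qquad r(X)=\sup_Y r(X,Y),\qquad r^*=\inf_X r(X).
\]
The problem \name{} is to minimise $r(X)$. A placement is a \emph{$c$-approximation} if $r(X)\le c\,r^*$. We say that $Y$ \emph{dominates} $X$ if $g(Y,w)\ge g(X,w)$ for every realisation $w$.

We also consider three variants. In the \emph{node-restricted} problem, $X$ and $Y$ consist of nodes. In the problem with \emph{node demands}, each node has a weight $w_v\in[lb_v,ub_v]$, where $lb_v\ge0$, and $g(X,w)=\sum_{v\in C(X)}w_v$. The \emph{minmax regret $p$-median problem} has such node weights and $g(X,w)=-\sum_v w_v\,d(v,X)$.

\subsection{The midpoint solution}

Let $\bar w=(lb+ub)/2$. The first statement below is the argument of \cite{KZ06,Conde}.

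\begin{prop}\label{prop:mid}
In all the above problems, a placement $X^0$ that maximises $g(\cdot,\bar w)$ is a 2-approximation. For \name{} it can be found in polynomial time on paths, and on trees whose lengths and radius are polynomially bounded integers. For the three variants it can be found in polynomial time on all trees.
\end{prop}

\begin{proof}
If $w$ is a realisation, so is $w'=2\bar w-w$. Since $g$ is linear in $w$ and $X^0$ is optimal for $\bar w$, every $X$ satisfies
\[
g(X,w)-g(X^0,w)\le g(X^0,w')-g(X,w')\le r(X).
\]
Adding $g(Y,w)-g(X,w)\le r(X)$ gives $r(X^0)\le 2r(X)$.

Suppose that a finite set of candidate locations on a tree is given. Subdivide the edges at the candidates and at all points at distance $R$ from a candidate, and concentrate the demand of each piece at its middle. Theorem~\ref{th:tamir} then finds the best placement among the candidates. It remains to exhibit a candidate set of polynomial size. For the node-restricted and median problems we take $V$ \cite{Hakimi}. For node demands we add the points at distance $R$ from a node \cite{CMe}.

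On a tree with integer data, subdivide into unit edges and fix the unit edge of each facility, with position $t_i\in[0,1]$. Of any given unit edge, facility $i$ covers nothing, everything, or an end segment of length $t_i$ or $1-t_i$. Hence $g(\cdot,\bar w)$ is linear on the cells into which the hyperplanes $t_i=t_j$ and $t_i+t_j=1$ divide $[0,1]^p$. The vertices of these cells are half-integral, so the half-integral points suffice.

On a path, identified with an interval, $g(\cdot,\bar w)$ is linear on the cells defined by $x_i=v\pm R$, $v\in V$, and $x_i-x_j\in\{0,2R\}$. Hence the points $v+kR$ with integer $|k|\le2p$ suffice.
\end{proof}

\subsection{Labelling systems}

We use tree automata in the following form. A \emph{labelling system} is an ordered rooted tree with a finite set of labels for each vertex and a set of permitted pairs of labels for each edge. The label set of every leaf is a common alphabet. A \emph{labelling} chooses one label per vertex so that every edge receives a permitted pair. It spells a word on the leaves, and the set of these words is the \emph{language} of the system.

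Let $\Delta$ denote Hamming distance. For a non-empty language $\cL\subseteq\{0,1\}^K$, let
\[
\ecc(\alpha)=\max_{\alpha'\in\cL}\Delta(\alpha,\alpha'),\qquad \rad(\cL)=\min_{\alpha\in\cL}\ecc(\alpha).
\]
Given the system, dynamic programming finds a labelling and computes $\ecc(\alpha)$ in polynomial time.

A location instance \emph{represents} $\cL$ if it has a family of \emph{canonical} placements, consisting of nodes, and a polynomial-time computable map from this family onto $\cL$, such that:
\begin{enumerate}
\item[(R1)] for any placement, a canonical placement dominating it can be found in polynomial time;
\item[(R2)] there is $\kappa>0$ such that all canonical placements $X,Y$, with words $\alpha,\alpha'$, satisfy
\[
\kappa\,\Delta(\alpha,\alpha')\le r(X,Y)\le\kappa\,(\Delta(\alpha,\alpha')+1).
\]
\end{enumerate}

\begin{lemma}\label{lem:transfer}
If an instance represents $\cL$, then any $c$-approximation yields in polynomial time a word $\alpha\in\cL$ with $\ecc(\alpha)\le c\,(\rad(\cL)+1)$. This also holds for the node-restricted problem.
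\end{lemma}

\begin{proof}
By (R1), only canonical alternatives $Y$ matter in $r(X)$. Hence $r^*\le\kappa(\rad(\cL)+1)$ by (R2). If $\hat X$ is canonical, has word $\alpha$ and dominates the $c$-approximation $X$, then $\kappa\ecc(\alpha)\le r(\hat X)\le r(X)\le c\,r^*$.
\end{proof}

\section{A Gap Theorem for Labelling Systems}\label{sec:gap}

In this section, we fix $\gamma\in(0,1)$ and a 3-CNF formula $\varphi$ with at most $n$ variables and $n$ clauses, where $n$ is sufficiently large. Truth assignments will be encoded by polynomials. A word will be accepted if it has a certificate that every polynomial agreeing with it in more than a fraction $\gamma$ of the positions falsifies $\varphi$. The difficulty is to check such certificates with polynomially many labels.

\subsection{Polynomials and signatures}

Logarithms are binary, and implied constants may depend on $\gamma$. Put
\[
L=\lceil2/\gamma\rceil,\qquad b=\lceil(\log n)^{1/4}\rceil,\qquad h=\lceil\log n/\log b\rceil .
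\]
Let $q$ be the least power of 4 with $q\ge(\log n)^2$, let $\F$ be the field with $q$ elements, and let $N=q^h$. Then $n\le N\le n^{O(1)}$ and $bh=o(q)$. We may therefore assume that
\begin{equation}\label{eq:par}
bh/q\le1/100\qquad\text{and}\qquad h(2Lb+2)/q\le1/L .
\end{equation}

The positions of a word $y\in\F^N$ are indexed by $\F^h$. A \emph{prefix} is a string $u\in\F^k$ with $0\le k=|u|\le h$. It is \emph{inner} if $k<h$, and its children are then the strings $ut$, $t\in\F$. Let $\cP_k$ be the space of polynomials over $\F$ in $T_{k+1},\dots,T_h$ of degree less than $b$ in each variable, so that $\cP_h=\F$. For $P\in\cP_k$, setting $T_{k+1}=t$ gives $P|_t\in\cP_{k+1}$. By Lagrange interpolation, $P|_t$ can be prescribed freely for $b$ values of $t$, and this determines $P$. In particular, distinct polynomials have equal restrictions for at most $b-1$ values of $t$.

Fix a $b$-element set $H\subseteq\F$ and identify the variables of $\varphi$ with distinct points of $H^h$. A polynomial $P\in\cP_0$ defines the assignment in which the variable $z$ is true if and only if $P(z)\ne0$. Every assignment arises in this way.

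Since $N$ is a square, we may identify $\F^h$ with the vertex set of the expander of Theorem~\ref{th:exp}. Let $J_0=O(b\log q)$ be the least integer with
\begin{equation}\label{eq:walk}
0.9^{J_0}(qL)^{b+1}\le1/q .
\end{equation}
A \emph{probe} consists of $L$ clauses of $\varphi$, repetitions allowed, and a walk with $J_0$ steps in the expander. It gives $J=3L+J_0+1$ points $z^1,\dots,z^J\in\F^h$, namely the variables of the clauses and the vertices of the walk. There are at most $n^LN8^{J_0}=n^{O(1)}$ probes.

Given a probe, the \emph{signature} of $P\in\cP_k$ is
\[
\sigma(P)=\bigl(P(z^j_{k+1},\dots,z^j_h)\bigr)_{j=1}^J\in\F^J .
\]
A \emph{curve} is a $J$-tuple $f=(f^j)$ of univariate polynomials of degree less than $b$. There are $q^{bJ}=n^{o(1)}$ curves. For $k<h$, let $\tp_k(f)=(f^j(z^j_{k+1}))_{j}$. Each $P\in\cP_k$ has a curve $f_P$, given by $f_P^j(T)=P(T,z^j_{k+2},\dots,z^j_h)$, and
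\begin{equation}\label{eq:curve}
f_P(t)=\sigma(P|_t)\quad(t\in\F),\qquad \tp_k(f_P)=\sigma(P).
\end{equation}

\subsection{Certificates}

A \emph{table} is a function $m:\F^J\to\{0,\frac1q,\dots,1\}$ with at most $L$ non-zero values. Let $u$ be an inner prefix whose children have tables $m_{ut}$. We need upper bounds, for all curves $f$, on
\[
\Phi_u(f)=\frac1q\sum_{t\in\F}m_{ut}(f(t)).
\]
The $q$ tables do not fit into one label. We therefore evaluate $\Phi_u$ exactly on a \emph{list} of at most $L$ curves and sample the remaining mass.

Given the list, let $\mu_t$ be the measure on $\F\times\F^J$ that puts mass $m_{ut}(\sigma)/q$ on each point $(t,\sigma)$ such that no listed curve $f$ has $f(t)=\sigma$. For a measure $\nu$ on $\F\times\F^J$, write $\nu[f]=\sum_t\nu(t,f(t))$. Halve $\F$ repeatedly, in a fixed way, to obtain a binary tree of \emph{blocks} of height $\log q$. For a block $I$, let $\rho_I$ be the total mass of $\sum_{t\in I}\mu_t$. Put
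\[
\eta=\frac1{2L(1+\log q)},\qquad s=\lceil\eta^{-2}bJ\log q\rceil .
\]
A \emph{sketch} gives each block $I$ a measure $\nu_I$, which is a sum of $s$ point masses of size $\rho_I/s$, such that
\begin{equation}\label{eq:sketch}
|\nu_I[f]-\nu'_I[f]|\le\eta\rho_I\qquad\text{for all curves }f.
\end{equation}
Here $\nu'_I=\mu_t$ if $I=\{t\}$, and $\nu'_I=\nu_{I_1}+\nu_{I_2}$ if $I$ has halves $I_1,I_2$. The resulting estimate is
\[
\hat\Phi_u(f)=\begin{cases}\Phi_u(f),&\text{if $f$ is listed},\\[0.3ex]
\nu_\F[f]+\rho_\F/(2L)+Lb/q,&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:sketch}
A sketch exists for any tables and any list. Every sketch satisfies, for all curves $f$,
\[
\Phi_u(f)\le\hat\Phi_u(f)\le\Phi_u(f)+\rho_\F/L+Lb/q .
\]
\end{lemma}

\begin{proof}
Work upwards from the singleton blocks. If $\rho_I=0$, take $\nu_I=0$. Otherwise draw $s$ independent points from $\nu'_I/\rho_I$. By Hoeffding's inequality, \eqref{eq:sketch} fails with probability at most $2q^{bJ}e^{-2s\eta^2}<1$. So a sketch exists.

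The masses $\rho_I$ add up to $\rho_\F$ on each of the $1+\log q$ levels. Hence $\nu_\F[f]$ differs from $\sum_t\mu_t[f]$ by at most $\rho_\F/(2L)$. An unlisted curve meets each listed curve for fewer than $b$ values of $t$, so it satisfies $0\le\Phi_u(f)-\sum_t\mu_t[f]\le Lb/q$. Both bounds follow.
\end{proof}

A \emph{certificate} for $y\in\F^N$ consists of a probe, a table $m_u$ and a number $c_u\in\{0,\frac1q,\dots,q\}$ for each prefix $u$, and a list and a sketch for each inner prefix. It must satisfy three conditions.
\begin{enumerate}
\item[(C1)] If $|u|=h$, then $c_u=0$ and $m_u$ is the indicator function of $(y_u,\dots,y_u)$.
\item[(C2)] If $|u|=k<h$, then every curve $f$ satisfies
\[
\frac1q\sum_{t}c_{ut}+\hat\Phi_u(f)\le c_u+m_u(\tp_k(f)).
\]
\item[(C3)] The empty prefix has $c_\emptyset\le2/L$. Every $\sigma$ with $m_\emptyset(\sigma)>0$ falsifies some clause of the probe, the truth values being read from the three coordinates of $\sigma$ that belong to that clause.
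\end{enumerate}
Let $B\subseteq\F^N$ be the set of words that have a certificate.

\begin{lemma}\label{lem:system}
A labelling system of height $O(\log n)$ with language $B$ can be built in polynomial time.
\end{lemma}

\begin{proof}
Take one tree of blocks for each inner prefix $u$. Identify its root with $u$ and its leaf $\{t\}$ with $ut$. This gives a complete binary tree of height $h\log q=O(\log n)$.

Every vertex records the probe, and every prefix $u$ records $m_u$ and $c_u$. Every block $I$ in the tree of $u$ records the list of $u$, the number $\rho_I$, the $s$ points of $\nu_I$, the sum $\sum_{t\in I}c_{ut}$, and the sum $\sum_{t\in I}m_{ut}(f(t))$ for each listed $f$. A vertex that lies in two block trees keeps both records.

The probe takes $O(\log n)$ bits. Each number takes $O(\log q)$ bits, each point $O(b\log^2q)$ bits and each curve $O(b^2\log^2q)$ bits. Since $s=O(b^2\log^4q)$, a vertex records $O(\log n+b^3\log^6q)=O(\log n)$ bits.

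We must check that copies of the probe and of a list agree, that the sums and masses are correct, and that \eqref{eq:sketch} and (C1)--(C3) hold. Each check involves only one vertex and its two children, and takes polynomial time by enumerating all curves. As labels of a vertex we take the combinations of its own record and its children's records that pass the checks. An edge permits the pairs of labels that agree on the child's record. Finally, we attach to each prefix $u$ of length $h$ a leaf that carries the letter $y_u$ of (C1).
\end{proof}

\begin{lemma}\label{lem:sound}
If $P^*\in\cP_0$ defines a satisfying assignment, then the word $(P^*(u))_{u\in\F^h}$ agrees with every $y\in B$ in at most $\gamma N$ positions.
\end{lemma}

\begin{proof}
Fix a certificate for $y$. For $|u|=k$ and $P\in\cP_k$, let $A_u(P)$ be the fraction of $v\in\F^{h-k}$ with $y_{uv}=P(v)$. We claim that $A_u(P)\le c_u+m_u(\sigma(P))$. For $k=h$ this is (C1). For $k<h$, induction, \eqref{eq:curve}, Lemma~\ref{lem:sketch} and (C2) give
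\[
A_u(P)=\frac1q\sum_tA_{ut}(P|_t)\le\frac1q\sum_tc_{ut}+\Phi_u(f_P)\le c_u+m_u(\sigma(P)).
\]
The signature of $P^*$ falsifies no clause. By (C3), $A_\emptyset(P^*)\le2/L\le\gamma$.
\end{proof}

\begin{lemma}\label{lem:complete}
If $\varphi$ is unsatisfiable, then every $y\in\F^N$ has a certificate.
\end{lemma}

\begin{proof}
We first build tables indexed by polynomials, then choose the probe, and finally pass to signatures.

\medskip\noindent\emph{Step 1: tables of polynomials.}
For $|u|=k$ we define $m^\circ_u:\cP_k\to\{0,\frac1q,\dots,1\}$ with at most $L$ non-zero values and total $M_u\le1$. For $k=h$, it is the indicator function of the constant $y_u$.

Let $u$ be inner. An \emph{item} of $u$ is a pair $(t,Q)$ with $m^\circ_{ut}(Q)>0$, and its weight is $m^\circ_{ut}(Q)/q\le1/q$. There are at most $qL$ items, of total weight $\bar M_u=\frac1q\sum_tM_{ut}\le1$. The item $(t,Q)$ \emph{lies on} $P\in\cP_k$ if $P|_t=Q$.

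Choose distinct $P_1,\dots,P_{L+1}\in\cP_k$ greedily: $P_i$ maximises the total weight $a_i$ of the items that lie on it and on no earlier polynomial. Then $a_1\ge\dots\ge a_{L+1}\ge0$. Put
\[
m^\circ_u(P_i)=\lfloor q(a_i-a_{L+1})\rfloor/q\qquad(i\le L),
\]
and let $m^\circ_u$ vanish elsewhere. Let $\rho^\circ_u=\bar M_u-\sum_{i\le L}a_i$ be the weight of the items on none of $P_1,\dots,P_L$. The weight lost at $u$ is
\begin{equation}\label{eq:loss}
\lambda_u:=\bar M_u-M_u\ \ge\ \rho^\circ_u+La_{L+1}\ \ge\ 0 .
\end{equation}
Two distinct polynomials share at most $b-1$ items. So the items on $P$ weigh at most $a_i+L(b-1)/q$ if $P=P_i$ with $i\le L$, and at most $a_{L+1}+L(b-1)/q$ otherwise. In both cases,
\begin{equation}\label{eq:onP}
\text{weight of the items on }P\ \le\ m^\circ_u(P)+a_{L+1}+Lb/q .
\end{equation}
The losses telescope over the levels:
\begin{equation}\label{eq:tele}
\sum_{u\text{ inner}}q^{-|u|}\lambda_u=1-M_\emptyset\le1 .
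\end{equation}

\medskip\noindent\emph{Step 2: the probe.}
Step 1 does not depend on a probe. Each of the at most $L$ polynomials in the support of $m^\circ_\emptyset$ falsifies a clause. Put these clauses in the probe, repeating or adding clauses if necessary, and choose the walk uniformly at random.

A set of items of $u$ is \emph{consistent} if its members lie on one polynomial. A curve $f$ \emph{matches} $(t,Q)$ if $f(t)=\sigma(Q)$. Let $\chi_u=1$ if some curve matches all members of an inconsistent set of at most $b+1$ items of $u$, and let $\chi_u=0$ otherwise.

Fix an inconsistent set of at most $b+1$ items. If it contains two items $(t,Q)$ and $(t,Q')$, put $D=Q-Q'$. Otherwise it has exactly $b+1$ items $(t_i,Q_i)$ with distinct $t_i$. Then put $D=Q_{b+1}-\sum_{i\le b}\xi_iQ_i$, where the $\xi_i\in\F$ are the Lagrange coefficients expressing the value at $t_{b+1}$ through the values at $t_1,\dots,t_b$. In both cases $D\ne0$. If a curve matches the whole set, then $\sigma(D)=0$, because $\sigma$ is linear and curves obey the same interpolation formula.

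As a function on $\F^h$, the polynomial $D$ vanishes on a fraction at most $bh/q\le1/100$ of the points, by the Schwartz--Zippel lemma. By Theorem~\ref{th:exp}, $\sigma(D)=0$ has probability at most $0.9^{J_0}$. There are at most $(qL)^{b+1}$ sets to consider, so \eqref{eq:walk} gives $\Pr[\chi_u=1]\le1/q$. We can therefore fix a walk with
\begin{equation}\label{eq:bad}
\sum_{u\text{ inner}}q^{-|u|}\chi_u\le h/q .
\end{equation}

\medskip\noindent\emph{Step 3: the certificate.}
Let $m_u(\sigma)$ be the sum of $m^\circ_u(P)$ over the polynomials $P$ with signature $\sigma$. This is a table. For an inner prefix $u$ of length $k$, take the list $f_{P_1},\dots,f_{P_L}$ and any sketch. An item on $P_i$ is matched by $f_{P_i}$, so $\rho_\F\le\rho^\circ_u$. Moreover, $\Phi_u(f)$ is the weight of the items matched by $f$. We claim that
\begin{equation}\label{eq:Phi}
\Phi_u(f)\le m_u(\tp_k(f))+a_{L+1}+Lb/q+\chi_u .
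\end{equation}
This is clear if $\chi_u=1$ or if $f$ matches fewer than $b$ items. Otherwise, the matched items are pairwise consistent and so have distinct values of $t$. Any $b$ of them lie on a unique polynomial $P$. Every further matched item is consistent with these $b$, so it lies on $P$ too. The curves $f$ and $f_P$ agree at $b$ values of $t$, hence $f=f_P$ and $m_u(\tp_k(f))\ge m^\circ_u(P)$. Now \eqref{eq:Phi} follows from \eqref{eq:onP}.

Lemma~\ref{lem:sketch}, \eqref{eq:loss} and \eqref{eq:Phi} give
\[
\hat\Phi_u(f)\le m_u(\tp_k(f))+\lambda_u/L+2Lb/q+\chi_u .
\]
Put $c_u=0$ for $|u|=h$. For inner $u$, let $c_u$ be $\frac1q\sum_tc_{ut}+\lambda_u/L+2Lb/q+\chi_u$, rounded up to a multiple of $1/q$. Then $c_u\le3h\le q$, and (C1) and (C2) hold. By \eqref{eq:tele}, \eqref{eq:bad} and \eqref{eq:par},
\[
c_\emptyset\le\frac1L+\frac{h(2Lb+1)}q+\frac hq\le\frac2L .
\]
Together with the choice of the clauses, this gives (C3).
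\end{proof}

\subsection{The gap}

Lemmas~\ref{lem:system}--\ref{lem:complete} prove the following result.

\begin{theorem}\label{th:gap}
For every fixed $\gamma\in(0,1)$, a 3-CNF formula $\varphi$ of size $n$ can be transformed in polynomial time into a labelling system of height $O(\log n)$ whose language $B\subseteq\F^N$, over an alphabet $\F$ of size $O(\log^2n)$, has the following properties. If $\varphi$ is unsatisfiable, then $B=\F^N$. If $\varphi$ is satisfiable, then some $y^*\in\F^N$ agrees with every word of $B$ in at most $\gamma N$ positions.
\end{theorem}

We need a binary version in which both the word and its competitor belong to the language.

\begin{theorem}\label{th:radius}
For every fixed $\gamma\in(0,1)$, a 3-CNF formula $\varphi$ of size $n$ can be transformed in polynomial time into a labelling system of height $O(\log n)$ with a non-empty language $\cL\subseteq\{0,1\}^K$, $K\ge n$, such that $\rad(\cL)=K$ if $\varphi$ is unsatisfiable and $\rad(\cL)\le(1+\gamma)K/2$ otherwise.
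\end{theorem}

\begin{proof}
Identify $\F$ with $\{0,1\}^{\log q}$ and encode a letter $a$ by its Hadamard word $(\langle a,i\rangle\bmod2)_{i\in\F}$. The encodings of distinct letters are at distance $q/2$. Let $\psi(y)$ be the letter-by-letter encoding of $y\in\F^N$, of length $K=qN$, and let $\bar\psi(y)$ be its complement. Put
\[
\cL=\{\psi(y):y\in\F^N\}\cup\{\bar\psi(y):y\in B\}.
\]
To obtain a system for $\cL$, give each non-leaf vertex of the system for $B$ a new label $*$. Between two such vertices, $*$ is permitted only with $*$. Replace each leaf label $a$ by $(a,0)$, permitted only below $*$, and $(a,1)$, permitted wherever $a$ was. Attach to each former leaf $q$ new leaves, forced to carry the bits $\langle a,i\rangle+\delta\bmod 2$ below the label $(a,\delta)$.

If $\varphi$ is unsatisfiable, then $\cL$ is closed under complementation, so $\rad(\cL)=K$. Otherwise take $y^*$ from Theorem~\ref{th:gap}. We have $\Delta(\psi(y^*),\psi(y))\le K/2$ for all $y$. If $y\in B$ agrees with $y^*$ in $A\le\gamma N$ positions, then
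\[
\Delta(\psi(y^*),\bar\psi(y))=qA+\tfrac q2(N-A)\le(1+\gamma)K/2.\qedhere
\]
\end{proof}

\begin{observation}\label{obs:decide}
Let $\varepsilon\in(0,1)$, $\gamma=\varepsilon/4$ and $n>8/\varepsilon$. A $(2-\varepsilon)$-approximation for an instance that represents the language $\cL$ of Theorem~\ref{th:radius} decides $\varphi$ in time polynomial in $n$ and the size of the instance.
\end{observation}

Indeed, we compute $\ecc(\alpha)$ for the word $\alpha$ of Lemma~\ref{lem:transfer}. It equals $K$ if $\varphi$ is unsatisfiable. Otherwise it is at most $(2-\varepsilon)((1+\gamma)K/2+1)\le K-\varepsilon K/4+2<K$.

\section{The Tree Case}\label{sec:tree}

In this section, we represent the language $\cL\subseteq\{0,1\}^K$ of Theorem~\ref{th:radius} on a tree of polynomial size. We first express labellings as partitions of a tree into balls.

Number the labels of each vertex by integers in $\{0,\dots,S-1\}$. Replace each edge of the system by a path of $4S$ unit edges. We call the resulting tree the \emph{skeleton} and denote its node set by $U$. The family $\cB$ consists of the following balls, regarded as subsets of $U$.
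\begin{itemize}
\item For each label $a$ of a vertex $v$: the ball with centre $v$ and radius $2a$.
\item For each permitted pair $(a,a')$ of an edge $vv'$: the nodes of the path from $v$ to $v'$ at distances $2a+1,\dots,4S-2a'-1$ from $v$. This is the ball of radius $2S-a-a'-1$ centred on this path at distance $2S+a-a'$ from $v$.
\end{itemize}
Each ball $\beta$ has an integer radius $R_\beta<2S$. The \emph{marked} ball $\beta_j$ is the ball of the bit 1 at the $j$th leaf. Let $p$ be the number of vertices plus the number of edges of the system. An \emph{exact cover} is a subfamily of $\cB$ that partitions $U$.

\begin{lemma}\label{lem:cover}
Exact covers correspond bijectively to labellings. Each has $p$ balls, and it contains $\beta_j$ if and only if the $j$th bit of its word is 1.
\end{lemma}

\begin{proof}
A vertex $v$ of the system lies in all its own balls and in no others. The middle node of the path from $v$ to $v'$ lies in all balls of the edge $vv'$ and in no others. An exact cover thus has one ball per vertex and one per edge. These balls partition the path from $v$ to $v'$ precisely when the pair chosen for $vv'$ consists of the labels chosen for $v$ and $v'$.
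\end{proof}

We now build the covering instance. Put $R=8S$ and $M=|U|+1$, and give each skeleton edge length 4.
\begin{itemize}
\item At each $z\in U$, attach a \emph{client edge} of length 1 and midpoint demand $2K$.
\item At the centre of each ball $\beta$, attach an \emph{arm}: a path of three edges of lengths $R-4R_\beta-1$, $R-1$ and $1$, in this order. The node after the first edge is the \emph{site} $s_\beta$. The last edge is the \emph{private edge} of $\beta$ and has midpoint demand $K(M-|\beta|)$.
\end{itemize}
All other edges have demand zero. On the private edges of the $K$ marked balls, the bounds are the midpoint demand $\pm1$. All other demands are certain. The canonical placements are the sets of sites of exact covers.

\begin{lemma}\label{lem:treerep}
This instance represents $\cL$ in each of the three demand models.
\end{lemma}

\begin{proof}
A facility at $s_\beta$ covers the whole private edge of $\beta$ and the whole client edge of every $z\in\beta$. Now consider any facility that covers a point of this private edge. It lies on the arm of $\beta$, at distance at least $R-4R_\beta-2>0$ from the centre. It is therefore at distance at least $R+2$ from all other client edges and private edges. Moving it to $s_\beta$ loses no demand.

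Let $\cS$ be the set of balls whose private edges meet $C(X)$. By the above, $|\cS|\le p$. If $|\cS|=p$, then $X$ is dominated by the set $X_\cS$ of the sites of $\cS$. Let $k_z$ be the number of balls of $\cS$ that contain $z$. Then
\[
g(X_\cS,\bar w)=K\Bigl(pM+\sum_{z\in U}\bigl(2\min\{k_z,1\}-k_z\bigr)\Bigr).
\]
Each summand equals 1 if $k_z=1$ and is at most 0 otherwise. So the value is $K(pM+|U|)$ for an exact cover, and at least $K$ less for any other $\cS$. If $|\cS|<p$, then
\[
g(X,\bar w)\le K\bigl((p-1)M+2|U|\bigr)=K(pM+|U|-1).
\]
Replacing $\bar w$ by any realisation changes a difference $g(Y,\cdot)-g(X,\cdot)$ by at most 1 per marked ball, hence by at most $K$. Thus $X$ is dominated by $X_\cS$ if $\cS$ is an exact cover, and by every canonical placement otherwise. This proves (R1).

All canonical placements have the same value under $\bar w$. A canonical placement covers the private edge of $\beta_j$ completely if its $j$th bit is 1, and not at all otherwise. Hence $r(X,Y)=\Delta(\alpha,\alpha')$, which gives (R2).
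\end{proof}

The same proof applies to node demands, after moving the demand of each client edge and private edge to its leaf. With Observation~\ref{obs:decide}, we obtain our main result.

\begin{theorem}\label{th:tree}
For every fixed $\varepsilon\in(0,1)$, it is NP-hard to find a $(2-\varepsilon)$-approximation for \name{} on trees, with $p$ part of the input, even if all data are polynomially bounded integers. This holds for constant, linear and continuous realisations and for node demands, with or without the restriction to nodes.
\end{theorem}

\subsection{The median objective}

Exact covers can also be enforced by distances. We use auxiliary facilities that cap the distance of each client at $R$.

\begin{theorem}\label{th:median}
For every fixed $\varepsilon\in(0,1)$, it is NP-hard to find a $(2-\varepsilon)$-approximation for the minmax regret $p$-median problem on trees with interval node weights and $p$ part of the input. This holds with polynomially bounded integer data, with or without the restriction to nodes.
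\end{theorem}

\begin{proof}
Keep unit lengths on the skeleton, and put $R=4S|\cB|$ and $M=4R|U|$. Join a site $s_\beta$ to the centre $o_\beta$ of each ball by an edge of length $R-R_\beta-1\ge R/2$. Join a new leaf, called a \emph{guard}, to each skeleton node and to each site by an edge of length $R$. For $z\in U$, let
\[
\pi_\beta(z)=\max\{0,R_\beta+1-d(o_\beta,z)\}=\max\{0,R-d(s_\beta,z)\}.
\]
This integer is at most $2S$ and is positive exactly when $z\in\beta$. Hence $M_\beta:=M+|\beta|-2\sum_z\pi_\beta(z)$ lies in $[1,M]$.

Skeleton nodes have weight $2KR$. The site $s_\beta$ has midpoint weight $KM_\beta$, with uncertainty $\pm1$ if $\beta$ is marked and none otherwise. Each guard has weight one more than the sum of the upper bounds of all non-guard nodes. There are $p+|U|+|\cB|$ facilities. A canonical placement occupies all guards and the sites of an exact cover.

First consider placements at nodes. One that leaves a guard empty costs more than every canonical placement in every realisation. For the others, minimising cost amounts to maximising the \emph{saving} $\sum_vw_v(R-d(v,X))$, summed over non-guard nodes. If the sites of a set $\cS$ of $p$ balls are occupied, the saving under $\bar w$ is
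\[
KR\Bigl(pM+\sum_{z\in U}\Bigl(k_z+2\max_{\beta\in\cS}\pi_\beta(z)-2\sum_{\beta\in\cS}\pi_\beta(z)\Bigr)\Bigr).
\]
The summand is 0 if $k_z=0$, is 1 if $k_z=1$, and is at most $k_z-2(k_z-1)\le0$ otherwise. If fewer than $p$ sites are occupied, each empty site saves at most $2SKM$. The saving is then at most
\[
2KR^2|U|+(p-1)KRM+2SKM|\cB|=KRpM .
\]
So the canonical placements have equal savings under $\bar w$, and all other placements at nodes that occupy the guards save at least $KR$ less. The uncertainty changes a difference of savings by at most $KR$. Hence every canonical placement dominates every non-canonical placement at nodes.

Now let $X$ be arbitrary. Move each facility at random to an end of its edge, preserving its expected position. On a tree this preserves its expected distance to each node. Since the expectation of a minimum is at most the minimum of the expectations, the expected cost does not increase in any realisation.

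At most one canonical placement can result. Indeed, a canonical outcome has no facility on the skeleton. It therefore uses $\beta$ precisely when $X$ has two facilities on the path from $o_\beta$ to the guard of $s_\beta$, excluding $o_\beta$. If these balls form an exact cover, its placement dominates all outcomes, and hence $X$. Otherwise every canonical placement does. This proves (R1).

In a canonical placement, a marked site is at distance 0 or $R$ from the nearest facility, according to its bit. So $r(X,Y)=R\,\Delta(\alpha,\alpha')$, and (R2) holds with $\kappa=R$. Observation~\ref{obs:decide} completes the proof.
\end{proof}

\section{The Path Case}\label{sec:path}

In this section, we represent $\cL$ on a path. The construction uses a feature of the model of \cite{BKR}: under a constant realisation it matters how much of an edge is covered, but not which part. The length of an uncovered gap can therefore carry a bit of the word, while its position carries the labels.

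\subsection{From labellings to cuttings}

We first unfold the system into a regular expression. Delete every label that cannot be extended to a labelling of the subtree below its vertex. For a leaf $v$, let $\cE(v,a)$ be the letter $a$. For any other vertex $v$, form for each child $v'$ the union of $\cE(v',a')$ over all $a'$ permitted with $a$, and let $\cE(v,a)$ be the concatenation of these unions. The union $\cE$ of the expressions at the root describes $\cL$. Since the height is $O(\log n)$, it has size $n^{O(\log n)}$.

We regard unions and concatenations as binary operations. Every subexpression spans a fixed interval of the positions $1,\dots,K$, and both operands of a union span the same interval. For $1\le j<K$, a \emph{$j$-product} is a concatenation whose left operand ends at position $j$.

Write $\cE$ as a \emph{text} of $\tau$ symbols. The letter 0 becomes $[\,]$, the letter 1 becomes $[\bullet]$, and the sign $\cup$ stands between the operands of each union. Nothing else is written. Each subexpression occupies a segment of the text.

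\begin{lemma}\label{lem:expr}
For $1\le j<K$, every occurrence of a letter at position $j$ or $j+1$ lies in exactly one $j$-product. Any two $j$-products are separated by a sign $\cup$ that lies in no $j$-product. A word belongs to $\cL$ if and only if it is spelled by a \emph{derivation}: occurrences $o_1,\dots,o_K$ at positions $1,\dots,K$ such that $o_j$ and $o_{j+1}$ lie in a common $j$-product for every $j<K$.
\end{lemma}

\begin{proof}
The smallest subexpression that contains the occurrence and spans both $j$ and $j+1$ is a $j$-product. No operand of a $j$-product spans both positions, so $j$-products are not nested. The smallest subexpression containing two $j$-products must be a union, since both its operands span $j$. A $j$-product containing its sign would contain both, which is impossible.

Parsing a word of $\cL$ gives a derivation. Conversely, fix a derivation and a subexpression that spans $i,\dots,i'$ and contains $o_i,\dots,o_{i'}$. We show by induction that these occurrences spell one of its words. This is immediate for a letter or a concatenation. For a union and $i\le j<i'$, the $j$-product containing $o_j$ and $o_{j+1}$ cannot contain the union, so it lies within one operand. Hence all of $o_i,\dots,o_{i'}$ lie in the same operand.
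\end{proof}

Put $p=4K$. A \emph{cutting} is a sequence of integers $0=s_0\le s_1\le\dots\le s_p\le s_{p+1}=\tau$. It divides the text into the possibly empty segments $I_i=\{s_i+1,\dots,s_{i+1}\}$, $i=0,\dots,p$. Its \emph{price} is $\sum_i\sum_{k\in I_i}c(i,k)$, where $c(i,k)$ is given in Table~\ref{tab:price}.

\begin{table}[htb]
\caption{The price $c(i,k)$ of the $k$th symbol in segment $i$.}\label{tab:price}
\centering\small
\begin{tabular}{l|l}
Segment $i$ & Price\\ \hline
$0$ or $4K$ & $0$\\
$4j-3$ & $-2-a$ for the opening bracket of a letter $a$ at position $j$; otherwise $6$\\
$4j-2$ & $1$\\
$4j-1$ & $-2$ for the closing bracket of a letter at position $j$; otherwise $6$\\
$4j$, \ $0<j<K$ & $0$ for a symbol in a $j$-product; otherwise $1$
\end{tabular}
\end{table}

The occurrences of a derivation appear in the text in their order. A derivation therefore defines a cutting in which $I_{4j-3}$ is the opening bracket of $o_j$ and $I_{4j-1}$ is its closing bracket. Then $|I_{4j-2}|$ is the $j$th bit of the word.

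\begin{lemma}\label{lem:cut}
The cuttings of derivations have price $-4K$. All others have price at least $-4K+1$.
\end{lemma}

\begin{proof}
No two opening brackets are adjacent, and neither are two closing brackets. If $I_{4j-3}$ or $I_{4j-1}$ has length $l\ge2$, its price is thus at least $6\lfloor l/2\rfloor-3\lceil l/2\rceil\ge0$. So the segments $I_{4j-3},I_{4j-2},I_{4j-1}$ have total price at least $-3$, unless the first is a single opening bracket and the last a single closing bracket, both at position $j$.

In that case, let the opening bracket belong to the letter $a$. The total is $-4-a+|I_{4j-2}|\ge-4$, with equality exactly when both brackets belong to the same occurrence $o_j$. The segments $I_{4j}$ have non-negative prices. If equality holds for all $j$, then by Lemma~\ref{lem:expr} the segment $I_{4j}$, $0<j<K$, has price zero exactly when $o_j$ and $o_{j+1}$ lie in a common $j$-product. Since prices are integers, the result follows.
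\end{proof}

\begin{example}
The expression $00\cup11$ has the text $[\,][\,]\cup[\bullet][\bullet]$, with $\tau=11$ and $K=2$. The cuttings that select the first two letters or the last two have price $-8$. Selecting the first and the last letter would spell $01$. Then $I_4=\{3,\dots,8\}$ contains the sign $\cup$, and the price is $-7$.
\end{example}

\subsection{From cuttings to placements}

Put $R=2\tau K$, $\Lambda=2Rp+\tau$ and $D=3\tau+4$. The path is the interval $[0,\Lambda]$. It has $K$ \emph{long edges}
\[
e_j=[\,2R(4j-2),\ 2R(4j-2)+R\,],\qquad j=1,\dots,K,
\]
and the rest of it is divided into unit edges. For $0\le i\le p$ and $1\le k\le\tau$, the \emph{cell} $(i,k)$ is the unit interval $[2Ri+k-1,2Ri+k]$.

The midpoint density is $\Lambda(D+c(i,k))$ on the cell $(i,k)$, is $\Lambda(D+1)$ on the whole of each long edge, and is $\Lambda D$ elsewhere. These rules agree, since the cells in $e_j$ are those with $i=4j-2$. On long edges the density bounds are the midpoint density $\pm1$. All other demands are certain.

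A cutting defines the placement $x_i=(2i-1)R+s_i$, $i=1,\dots,p$. It consists of nodes and leaves uncovered exactly the cells $(i,k)$ with $k\in I_i$, up to endpoints. The canonical placements are those defined by derivations.

\begin{lemma}\label{lem:pathrep}
This instance represents $\cL$ for constant and for linear realisations.
\end{lemma}

\begin{proof}
We first consider placements at integer points. Every placement leaves a length of at least $\tau$ uncovered. An integer placement attains this bound exactly when it comes from a cutting, and its uncovered midpoint demand is then $\Lambda(D\tau+\text{price})$. Any other integer placement leaves a length of at least $\tau+1$ uncovered, with midpoint demand at least $\Lambda(D-3)(\tau+1)>\Lambda D\tau$. By Lemma~\ref{lem:cut}, all canonical placements have the same value $g^*$ under $\bar w$, and all other integer placements have value at most $g^*-\Lambda$.

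Now let $X$ be arbitrary, with $x_1\le\dots\le x_p$. Choose $\theta\in[0,1)$ uniformly at random and round each $x_i$ to $\lfloor x_i+\theta\rfloor$. Call the result $X^\theta$. For an integer $a$, the rounded facility $i$ covers $[a,a+1]$ if and only if
\[
x_i-R<a+1-\theta\le x_i+R .
\]
So the probability that $X^\theta$ covers $[a,a+1]$ equals the length of this interval covered by $X$. It follows that $\mathbb E\,g(X^\theta,\bar w)=g(X,\bar w)$.

Two roundings differ by at most 1 in each coordinate. Two distinct canonical placements differ by at least 2 in some coordinate, since they select different opening brackets. Hence at most one of the at most $p+1$ roundings is canonical.

If none is, then $g(X,\bar w)\le g^*-\Lambda$. The density of any realisation differs from the midpoint density by at most 1, and the path has length $\Lambda$. So every canonical placement dominates $X$.

Otherwise, let $\hat X$ be the canonical rounding and $\zeta=\Pr[X^\theta\ne\hat X]$. Then $g(X,\bar w)\le g^*-\Lambda\zeta$. Since $\mathbb E\lfloor x_i+\theta\rfloor=x_i$, we have $|x_i-\hat x_i|\le\zeta$ for all $i$. The sets $C(X)$ and $C(\hat X)$ therefore differ in length at most $2p\zeta\le\Lambda\zeta$, and $\hat X$ dominates $X$. This proves (R1).

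Finally, let $X,Y$ be canonical with words $\alpha,\alpha'$. Then $r(X,Y)$ is a sum of independent contributions from the deviations of the density on the long edges. On $e_j$, the placement $X$ leaves one cell uncovered if $\alpha_j=1$ and nothing otherwise. For constant realisations, the contribution of $e_j$ is thus $|\alpha_j-\alpha'_j|$. For linear realisations it is the same unless $\alpha_j=\alpha'_j=1$. In that case the two cells are offset by less than $\tau$, and the deviation has slope at most $2/R$ in absolute value. The contribution then lies between 0 and $2\tau/R=1/K$. This proves (R2) with $\kappa=1$.
\end{proof}

The size of the instance and all its numbers are polynomial in $\tau=n^{O(\log n)}$. Observation~\ref{obs:decide} gives the following result.

\begin{theorem}\label{th:path}
Fix $\varepsilon\in(0,1)$ and consider \name{} on paths, with constant or linear realisations and $p$ part of the input. There is no polynomial $(2-\varepsilon)$-approximation algorithm unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$. There is no quasi-polynomial one unless every problem in $\mathrm{NP}$ is solvable in quasi-polynomial time. Both statements hold with polynomially bounded integer data, with or without the restriction to nodes.
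\end{theorem}

\section{Conclusions and Outlook}\label{sec:concl}

We have shown that two is the best constant approximation factor for multi-facility minmax regret covering with constant demand bounds on trees with polynomially bounded integer data, unless $\mathrm P=\mathrm{NP}$. The same threshold holds for the minmax regret $p$-median problem on trees. Under a stronger complexity assumption, it holds for constant and linear edge demands on a path. These are worst-case statements for a growing number of facilities, and the instances produced by the reductions are very large.

Three questions remain open. Firstly, we do not know whether the bound for paths follows from $\mathrm P\ne\mathrm{NP}$ alone. Secondly, the path construction needs realisations that vary slowly along an edge, so it does not cover arbitrary continuous realisations, node demands or the median objective on paths. Finally, we have not settled the complexity of the midpoint problem with edge demands on trees when the lengths are encoded in binary and facilities may be placed anywhere.

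\appendix
\section{Technical Notes}

This appendix states the published results on which the proofs rely.

\begin{theorem}[Tamir \cite{Tamir}]\label{th:tamir}
Let each node $v$ of a tree with $n$ nodes have an opening cost $c_v\ge0$ and a non-decreasing function $f_v$. A non-empty set $X$ of at most $p$ nodes minimising $\sum_{v\in X}c_v+\sum_vf_v(d(v,X))$ can be found in $O(pn^2)$ time.
\end{theorem}

In Proposition~\ref{prop:mid}, large opening costs exclude the nodes that are not candidates. For covering, $f_v$ is zero up to $R$ and equals the demand of $v$ beyond $R$.

The next statement combines the eigenvalue bound $5\sqrt2$ for the Margulis--Gabber--Galil graphs with the standard bound for random walks on expanders, using $5\sqrt2/8+1/100<0.9$.

\begin{theorem}[{\cite[Theorems 3.6 and 8.2]{HLW}}]\label{th:exp}
For every square $N$, one can construct in time polynomial in $N$ an 8-regular multigraph on $N$ vertices with the following property. For any set of at most $N/100$ vertices, a random walk with $t$ steps and a uniformly random start stays within the set with probability at most $0.9^t$.
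\end{theorem}

Hoeffding's inequality \cite{Hoe} states that the mean of $s$ independent random variables with values in $[0,1]$ differs from its expectation by more than $\eta$ with probability at most $2e^{-2s\eta^2}$. The Schwartz--Zippel lemma \cite{Sch} states that a non-zero polynomial of total degree at most $\delta$ over the field with $q$ elements vanishes on at most a fraction $\delta/q$ of all points.

\end{document}
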